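# A Short Analysis of the Adaptive Primal-Dual Method for Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive primal-dual (APD) method of Chen et al. ties the learning rate (LR) of the policy to the current Lagrangian multiplier (LM). Its main theorem selects two LRs and bounds the error left by each, using two separate analyses of a gradient step. We show that both bounds already hold before the step is taken. One chain of inequalities therefore proves them, with a smaller constant, for every step that does not increase the Lagrangian. We also derive the accompanying convergence, optimality and feasibility guarantees from a single standard telescoping sum, and repair a gap in the original feasibility proof. All proofs are self-contained.

## 1 Introduction

Safe reinforcement learning (SRL) asks an agent to collect reward while keeping certain costs within budget. The usual model is a constrained Markov decision process (CMDP) [2]. Primal-dual algorithms solve it by alternating a gradient step on the policy with an update of the LM. The curvature of the Lagrangian changes with the LM, so an LR that suits one stage of training may fail at another.

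Chen et al. [1] respond with the APD algorithm, whose LR is either inverse-linear (*InvLin*) or inverse-quadratic (*InvQua*) in the LM. Their Theorem 2, which derives these LRs and their error bounds, is the main result that we reprove. Their Theorems 1, 3 and 4 give guarantees for the whole run, and we treat these as well.

### 1.1 Related Work

Two lines of work are relevant, one for each update.

**1.1.1 Primal Analyses.** The proof in [1] bounds the distance from the new iterate to the minimizer twice: by two mean-value expansions for *InvLin*, and by expanding a square for *InvQua*. We know of no later proof of that theorem. The shortest alternative we know is to adapt the classical contraction argument for gradient descent, as presented in [4, Theorem 3.6] or [5, Proposition 1]. That argument also measures the progress of the step. The inequalities we start from are textbook facts [3, 6].

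**1.1.2 Dual Analyses.** Telescoping the squared distance to an arbitrary comparison point is the regret argument of Zinkevich [7]. Nedić and Ozdaglar [8] bound the value and infeasibility of primal averages in dual subgradient methods. Neely [9] obtains feasibility from the existence of a multiplier, without strict feasibility. Calvo-Fullana et al. [10] prove average guarantees for constrained RL, and [1] uses one of their lemmas. Our dual argument applies these ideas, and we do not claim its technique as new.

### 1.2 Main Contribution

Our main observation is that the error bounds of [1, Theorem 2] require no estimate of progress. Strong convexity, applied once at the old iterate, gives a stronger bound than both (Theorem 2). We also show that the longer of the two analyses in [1, Lemma 1] can be replaced by one use of $2ab\le a^2+b^2$ (Lemma 1). Finally, we prove that APD is feasible on average without assuming a strictly feasible policy (Theorem 4). Assumptions 1–3, Lemma 1 and Theorems 1–4 are numbered as in [1].

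## 2 Safe Reinforcement Learning

Consider a CMDP with discount factor $\gamma\in[0,1)$, reward $R$, cost vector $C=[C_1,\dots,C_m]^T$, and policies $\pi_\theta$ with $\theta\in\mathbb R^n$. Write $J_R(\theta)$ and $J_C(\theta)$ for the expected discounted sums of $R$ and $C$ under $\pi_\theta$, which we take to be finite. Given thresholds $\mathbf d=[d_1,\dots,d_m]^T$, the SRL problem is

$$
\max_\theta\ J_R(\theta)\quad\text{subject to}\quad g(\theta):=J_C(\theta)-\mathbf d\le 0. \tag{1}
$$

**Assumption 1.** There is $B>0$ with $\|C\|\le B$.

This assumption is in force throughout. Summing a geometric series gives

$$
\|g(\theta)\|\le G:=\frac{B+(1-\gamma)\|\mathbf d\|}{1-\gamma}. \tag{2}
$$

## 3 Adaptive Primal-Dual Algorithm

### 3.1 Motivation

The Lagrangian and the dual function of (1) are

$$
\mathcal L(\theta,\lambda)=-J_R(\theta)+\lambda^Tg(\theta),\qquad d(\lambda)=\inf_\theta\mathcal L(\theta,\lambda).
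$$

Fix $\theta_0\in\mathbb R^n$, $\lambda_0\in\mathbb R^m_+$ and LRs $\eta_k,\zeta>0$. The primal-dual iteration is

$$
\theta_{k+1}=\theta_k-\eta_kv_k,\qquad \lambda_{k+1}=[\lambda_k+\zeta g(\theta_{k+1})]_+, \tag{3}
$$

where $F_k=\mathcal L(\cdot,\lambda_k)$ and $v_k=\nabla F_k(\theta_k)$. One gradient step does not minimize $F_k$. We denote the primal error it leaves, and the running mean of these errors, by

$$
\epsilon_k=F_k(\theta_{k+1})-d(\lambda_k),\qquad \bar\epsilon_K=\frac1K\sum_{k=0}^{K-1}\epsilon_k .
$$

### 3.2 Adaptive Learning Rate

The first theorem explains why $\eta_k$ should be chosen to control $\epsilon_k$.

**Theorem 1.** *Suppose that $d$ attains a finite maximum $D^*$ over $\mathbb R^m_+$ at $\lambda^*$. Let $\lambda_{\rm best}$ maximize $d$ among the iterates $\lambda_0,\dots,\lambda_K$ of (3). Then*

$$
0\le D^*-d(\lambda_{\rm best})\le\frac{\|\lambda_0-\lambda^*\|^2}{2\zeta K}+\frac{\zeta G^2}{2}+\bar\epsilon_K .
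$$

*Proof.* See Section 6.2. ∎

To bound $\epsilon_k$ we use the remaining assumptions of [1].

**Assumption 2.** The gradients of $J_R$ and $J_{C_i}$ are Lipschitz with constants $L_R$ and $L_{C_i}$. Hence $\nabla F_k$ is Lipschitz with constant $L(\lambda_k)=L_R+\lambda_k^TL_C$, where $L_C=[L_{C_1},\dots,L_{C_m}]^T$.

**Assumption 3.** There is $\mu>0$ such that, for all $k$ and all $y,z\in\mathbb R^n$,

$$
F_k(y)\ge F_k(z)+\nabla F_k(z)^T(y-z)+\tfrac\mu2\|y-z\|^2. \tag{4}
$$

Fix $k$, let $\theta^*_{k+1}$ be the minimizer of $F_k$, and abbreviate

$$
L=L(\lambda_k),\qquad v=v_k,\qquad x=\theta_k-\theta^*_{k+1},\qquad r=\|x\|,\qquad \delta_k=r^2 .
$$

Chen et al. also take the Lagrangian to be $L'$-Lipschitz. A strongly convex function cannot be Lipschitz on all of $\mathbb R^n$ (see, e.g., [11]), so we require this only locally:

**(Lip)** $F_k$ is $L'$-Lipschitz on the convex hull of $\theta_k$, $\theta_{k+1}$ and $\theta^*_{k+1}$.

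Difference quotients at $\theta_k$ in the direction $-v$ show that (Lip) implies $\|v\|\le L'$.

We record the standard consequences of Assumptions 2 and 3. Integrating $\nabla F_k$ along a segment gives the reverse of (4) with $L$ in place of $\mu$. Hence $\mu\le L$, and

$$
F_k(\theta_{k+1})\le F_k(\theta_k)-\eta_k\left(1-\tfrac{L\eta_k}2\right)\|v\|^2. \tag{5}
$$

Applying the two assumptions to $\theta_k$ and $\theta^*_{k+1}$, with $\nabla F_k(\theta^*_{k+1})=0$, gives

$$
\|v\|\le Lr,\qquad 0\le F_k(\theta_k)-d(\lambda_k)\le v^Tx-\tfrac\mu2r^2. \tag{6}
$$

The LRs of [1] are chosen by minimizing the quadratics

$$
Q_1(\eta)=\frac2\mu\Big(L\delta_k+(L\eta^2-\eta)\|v\|^2\Big),\qquad Q_2(\eta)=(1-\mu\eta+L^2\eta^2)\,\delta_k .
$$

The next lemma confirms that both bound the error at every LR. Their nonnegativity, which [1] assumes, is part of the conclusion.

**Lemma 1.** *Under Assumptions 2, 3 and (Lip), we have $Q_j(\eta_k)\ge0$ and $\epsilon_k\le L'\sqrt{Q_j(\eta_k)}$ for $j=1,2$.*

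*Proof.* Write $\eta=\eta_k$. By (Lip), $\epsilon_k\le L'\|x-\eta v\|$. By (6),

$$
\|x-\eta v\|^2\le(1-\mu\eta)r^2+\eta^2\|v\|^2\le Q_2(\eta).
$$

The middle term is also at most $Q_1(\eta)$. Indeed, $2\eta\|v\|^2\le 2Lr\eta\|v\|\le L(r^2+\eta^2\|v\|^2)$, so

$$
Q_1(\eta)\ge\frac L\mu\big(r^2+\eta^2\|v\|^2\big)\ge r^2+\eta^2\|v\|^2. \qquad ∎
$$

We now prove the main theorem. Its error estimates do not use Lemma 1.

**Theorem 2.** *Let Assumptions 2, 3 and (Lip) hold. The two bounds of Lemma 1 are minimized, respectively, by*

$$
\eta_k^{(1)}=\frac1{2L}\quad(\text{InvLin}),\qquad \eta_k^{(2)}=\frac{\mu}{2L^2}\quad(\text{InvQua}). \tag{7}
$$

*For either choice, and more generally for every $\eta_k\in(0,2/L]$,*

$$
\epsilon_k\ \le\ L'\sqrt{\delta_k}\Big(1-\frac{\mu}{2L}\Big)\ \le\ L'\sqrt{\delta_k\Big(1-\frac{\mu^2}{4L^2}\Big)}\ \le\ L'\sqrt{\frac{2\delta_k}{\mu}\Big(L-\frac{\mu^2}{16L}\Big)}. \tag{8}
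$$

The last two expressions are exactly the bounds of [1, Theorem 2] for *InvQua* and *InvLin*, respectively.

*Proof.* The values (7) are the vertices of the parabolas $L\eta^2-\eta$ and $L^2\eta^2-\mu\eta$, so they minimize $Q_1$ and $Q_2$. Both lie in $(0,2/L]$ because $\mu\le L$.

Put $t=\mu/(2L)\in(0,\frac12]$. By (5), a step with $\eta_k\le2/L$ does not increase $F_k$. Therefore (6) gives

$$
\epsilon_k\ \le\ F_k(\theta_k)-d(\lambda_k)\ \le\ \|v\|r-\tfrac\mu2r^2\ \le\ (1-t)\|v\|r\ \le\ (1-t)L'r, \tag{9}
$$

where the third inequality uses $r\ge\|v\|/L$. This is the first bound in (8). The other two follow from $(1-t)^2\le1-t^2\le1\le 1/t-t/4$. ∎

The APD algorithm of [1] is iteration (3) with these LRs.

> **Algorithm 1 (APD).** For $k=0,1,\dots$, compute $L(\lambda_k)$, take either LR in (7), and apply (3).

The last two theorems concern its average return and its average cost.

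**Theorem 3.** *Under the hypotheses of Theorem 1, every feasible $\theta^*$ of (1), and in particular an optimal one, satisfies*

$$
\frac1K\sum_{k=0}^{K-1}J_R(\theta_{k+1})\ge J_R(\theta^*)-\bar\epsilon_K-\frac{\zeta G^2}2-\frac{\|\lambda_0\|^2}{2\zeta K}. \tag{10}
$$

*Consequently,*

$$
\liminf_{K\to\infty}\Big(\frac1K\sum_{k=0}^{K-1}J_R(\theta_{k+1})+\bar\epsilon_K\Big)\ge J_R(\theta^*)-\frac{\zeta G^2}2 .
$$

*Proof.* See Section 6.3. ∎

In [1] the term $\bar\epsilon_K$ is printed outside the limit. We place it inside because it depends on $K$.

**Theorem 4.** *Under the hypotheses of Theorem 1, for each $i$,*

$$
\frac1K\sum_{k=0}^{K-1}J_{C_i}(\theta_{k+1})\le d_i+\frac{2\|\lambda_0-\lambda^*\|}{\zeta K}+\sqrt{\frac{G^2+2\bar\epsilon_K/\zeta}{K}}. \tag{11}
$$

*For Algorithm 1 under Assumptions 1–3, the errors $\epsilon_k$ are bounded. The average violation is then $O(K^{-1/2})$, and*

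$$
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}J_{C_i}(\theta_k)\le d_i. \tag{12}
$$

*Proof.* See Section 6.4. ∎

## 4 Comparison with the Original Analysis

### 4.1 Error Bounds

The proofs of Lemma 1 and Theorem 2 in [1] take more than twenty displayed formulas. The proofs above take three, after the standard facts (5) and (6). They use no intermediate points and no lower bound on $\|v\|$.

The chain (9) also dispenses with the contraction argument of [4, 5]. It expands no square, never estimates the distance from $\theta_{k+1}$ to the minimizer, and never substitutes a particular LR. Given $\|v\|\le L'$, it applies to any update with $F_k(\theta_{k+1})\le F_k(\theta_k)$.

### 4.2 Feasibility

The proof of (12) in [1] assumes a strictly feasible policy and relies on Lemma 3 of that paper, whose proof has two gaps. It bounds the averaged LM using an upper bound on the dual function where a lower bound is needed. It then infers that a sequence is bounded from the boundedness of its averages. Our proof uses neither step.

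The statement of [1, Theorem 4] lists only the hypotheses of Theorem 1, although the surrounding text concerns Algorithm 1 under Assumptions 1–3. The following example shows that this context cannot be dropped.

Take one state, actions $a\sim\mathcal N(\theta,1)$, reward $-(1-\gamma)a^2$, cost $(1-\gamma)(1+\cos a)$ and threshold $1$. With $c=e^{-1/2}$,

$$
\mathcal L(\theta,\lambda)=\theta^2+1+c\lambda\cos\theta .
$$

Assumptions 1 and 2 hold, and $\theta=\pi$ is strictly feasible. The dual function is finite, continuous and at most $\pi^2+1-c\lambda$, so $\lambda^*$ exists. However, if $\theta_0=0$, then $\theta_k=0$ for all $k$ and all LRs. The cost stays at $1+c>1$, so (12) can fail without Assumption 3.

## 5 Concluding Remarks

The error bounds for *InvLin* and *InvQua* follow from descent and one application of strong convexity. The proof shows that they hold throughout the range $0<\eta_k\le2/L(\lambda_k)$. Explaining any advantage of these two LRs within that range would therefore require finer bounds.

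## 6 Supplementary Material

### 6.1 Table of Notations

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $g$, $G$ | constraint function and its bound | $\eta_k$, $\zeta$ | primal and dual LRs |
| $F_k$ | $\mathcal L(\cdot,\lambda_k)$ | $v_k$ | $\nabla F_k(\theta_k)$ |
| $\theta^*_{k+1}$ | minimizer of $F_k$ | $\epsilon_k$, $\bar\epsilon_K$ | primal error and its mean |
| $d$, $D^*$ | dual function and its maximum | $\mu$ | strong convexity constant |
| $L'$ | Lipschitz constant of $F_k$ | $L(\lambda_k)$ | Lipschitz constant of $\nabla F_k$ |

### 6.2 Proof of Theorem 1

Since $g$ is bounded and $D^*$ is finite, $d$ is finite everywhere. Let $\lambda\in\mathbb R^m_+$. Taking positive parts does not increase the distance to $\lambda$, so (2) and (3) give

$$
\|\lambda_{k+1}-\lambda\|^2\le\|\lambda_k-\lambda\|^2+2\zeta(\lambda_k-\lambda)^Tg(\theta_{k+1})+\zeta^2G^2 .
$$

By definition, $(\lambda_k-\lambda)^Tg(\theta_{k+1})=d(\lambda_k)+\epsilon_k-\mathcal L(\theta_{k+1},\lambda)$. Summing over $k<K$ and dividing by $2\zeta K$ yields

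$$
\frac{\|\lambda_K-\lambda\|^2}{2\zeta K}+\frac1K\sum_{k=0}^{K-1}\big[\mathcal L(\theta_{k+1},\lambda)-d(\lambda_k)\big]\le\frac{\|\lambda_0-\lambda\|^2}{2\zeta K}+\frac{\zeta G^2}2+\bar\epsilon_K. \tag{13}
$$

For $\lambda=\lambda^*$, each bracket is at least $D^*-d(\lambda_{\rm best})\ge0$. This proves the theorem. ∎

### 6.3 Proof of Theorem 3

Take $\lambda=0$ in (13). Feasibility of $\theta^*$ gives $d(\lambda_k)\le\mathcal L(\theta^*,\lambda_k)\le-J_R(\theta^*)$. Each bracket is therefore at least $J_R(\theta^*)-J_R(\theta_{k+1})$, which proves (10). Letting $K\to\infty$ gives the second claim. ∎

### 6.4 Proof of Theorem 4

Take $\lambda=\lambda^*$ in (13) and drop the nonnegative brackets to obtain

$$
\|\lambda_K-\lambda^*\|\le\|\lambda_0-\lambda^*\|+\sqrt{K(\zeta^2G^2+2\zeta\bar\epsilon_K)} .
$$

Since $\lambda_{k+1}\ge\lambda_k+\zeta g(\theta_{k+1})$ entrywise,

$$
\zeta\sum_{k=0}^{K-1}g_i(\theta_{k+1})\le(\lambda_K-\lambda_0)_i\le\|\lambda_K-\lambda^*\|+\|\lambda_0-\lambda^*\| .
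$$

Together these give (11).

Now consider Algorithm 1. If (Lip) holds with one constant $L'$ for all $k$, then (9) gives

$$
\epsilon_k\le L'r-\tfrac\mu2r^2\le \frac{L'^2}{2\mu}.
$$

Inequality (12) follows from (11), because shifting the index changes the average by at most $2G/K$.

Theorem 4 does not assume (Lip). The following lemma supplies it and completes the proof.

**Lemma 2.** *Under Assumptions 1–3, if $\eta_k\le1/L(\lambda_k)$ for all $k$, then (Lip) holds with one constant $L'$ for all $k$.*

*Proof.* The functions $h_k=\lambda_k^T(g-g(0))$ lie in the finite-dimensional space $V$ spanned by the bounded functions $g_i-g_i(0)$. We claim that they are bounded in the supremum norm.

If not, then along a subsequence $\|h_k\|_\infty\to\infty$ and $h_k/\|h_k\|_\infty\to h\in V$ with $\|h\|_\infty=1$. Each $h_k-J_R$ differs from $F_k$ by a constant and so is convex. Thus $h$ is convex, being the pointwise limit of $(h_k-J_R)/\|h_k\|_\infty$. A bounded convex function on $\mathbb R^n$ is constant, so $h=h(0)=0$, a contradiction.

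The coordinates of $h_k$ in a fixed basis of $V$ are therefore bounded. Hence $\nabla F_k=\nabla h_k-\nabla J_R$ is bounded on each ball, uniformly in $k$. It remains to place all $\theta_k$ and $\theta^*_{k+1}$ in one ball.

Let $M=\sup_k\|\nabla F_k(0)\|$. By (4), for every $y$,

$$
F_k(0)-F_k(y)\le M\|y\|-\tfrac\mu2\|y\|^2\le \frac{M^2}{2\mu}.
$$

The left side is nonnegative at $y=\theta^*_{k+1}$, so $\|\theta^*_{k+1}\|\le2M/\mu$. Next, (4) and (5) give

$$
v_k^T\theta_k\ge F_k(\theta_k)-F_k(0)+\tfrac\mu2\|\theta_k\|^2,\qquad \eta_k\|v_k\|^2\le2\big(F_k(\theta_k)-F_k(\theta_{k+1})\big).
$$

Substituting both into the expansion of $\|\theta_k-\eta_kv_k\|^2$ yields

$$
\begin{aligned}
\|\theta_{k+1}\|^2&\le(1-\mu\eta_k)\|\theta_k\|^2+2\eta_k\big(F_k(0)-F_k(\theta_{k+1})\big)\\
&\le(1-\mu\eta_k)\|\theta_k\|^2+\mu\eta_k\,(M/\mu)^2 .
\end{aligned}
$$

Since $0<\mu\eta_k\le1$, induction gives $\|\theta_k\|\le\max\{\|\theta_0\|,M/\mu\}$ for all $k$. ∎
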